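# A SHORT PROOF OF CHAVENT'S SIZE × CURVATURE CONDITIONS FOR STRICT QUASICONVEXITY

Claude

*Autonomous unpublished manuscript*

**UNE DÉMONSTRATION COURTE DES CONDITIONS DE TAILLE × COURBURE DE CHAVENT**

**Abstract**

Let D be a subset of a Hilbert space, equipped with a collection of C² paths whose global radius of curvature R_G is positive. Chavent showed that D is then strictly quasiconvex. At distance less than R_G from D, the projection exists if D is closed, and it is unique, locally Lipschitz and the only local minimum of the distance. We give a short self-contained proof, with the same neighborhood and constants. It uses only the first two derivatives of the squared distance along a path, and needs neither a formula for the global radius of curvature nor the theory of quasiconvex sets. We also obtain Chavent's lower bounds on R_G, in terms of curvature, length and deflection, by integrating one pointwise inequality.

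**Résumé**

Chavent a montré qu'une partie d'un espace de Hilbert, munie d'une collection de chemins C² de rayon de courbure global strictement positif, est strictement quasiconvexe. Nous donnons une preuve courte de ce théorème, des propriétés de la projection qui l'accompagnent, et des minorations de ce rayon.

**Keywords:** projection on nonconvex sets, global radius of curvature, non-linear least squares.

**Summary**

1. Introduction
2. Paths and strictly quasiconvex sets
3. The R_G-size × curvature condition
4. Lower bounds on R_G: the Θ-size × curvature condition
5. Application to non-linear least squares

## 1 - INTRODUCTION

Consider

(1.1) a real Hilbert space $F$,

(1.2) a nonempty set $D\subset F$, with a collection $\mathcal P$ of $C^2$ paths joining its points.

Chavent [1] attaches to these data a global radius of curvature $R_G(D)$. His main result, Theorem 5.12 of [1], says that if $R_G(D)>0$, the projection on $D$ behaves within distance $R_G(D)$ much like the projection on a convex set. His second result, Theorem 6.6 of [1], bounds $R_G$ from below. We prove both in full, as Theorems 3.4 and 4.2.

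The proof of the main result in [1] computes the global radius of curvature by a formula with three cases. An asymptotic expansion of this formula compares it with the usual radius of curvature $R$. Existence and stability of the projection are then imported from the theory of quasiconvex sets in [2]. The monograph [3] follows the same route, as far as we recall (we did not have it at hand), and the later comparison paper [4] quotes the results without proofs. We know of no other proof.

We make three simplifications.

- The inequality $R_G\le R$ becomes a second derivative test (Proposition 3.2 ii). The formula and its expansion, Propositions 5.4 and 5.5 of [1], disappear.
- Stability follows by integrating a lower bound on one second derivative between the two projections. Nothing from [2] is needed.
- The lower bounds on $R_G$ follow from a pointwise bound on the angle between tangents. This replaces the derivative of the deflection and the total variation estimates of [1, §6].

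Two conclusions come out slightly stronger. Spurious local minima are excluded without assuming that a projection exists, and the hypothesis for stability has a minimum where [1] has a maximum.

Several ideas are borrowed. The definitions are Chavent's. So are the argument for Proposition 3.2 i), its consequence Proposition 3.3, and the midpoint estimate used for existence [1, Proposition 5.9, Theorem 5.12, Proposition 3.2]. The second derivative test is the usual way to bound curvature by the inverse of Federer's reach [5]; see [6, Proposition 6.1]. The stability argument is the standard perturbation estimate for strongly convex functions, and its constant has the form found in [5, Theorem 4.8]. Integrating the cosine of the angle between tangents is the classical device of Schur's comparison theorem [7]. No result of these works is assumed below.

## 2 - PATHS AND STRICTLY QUASICONVEX SETS

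We recall the notions of [1], with the conventions $1/0=+\infty$, $1/\infty=0$ and $\inf\emptyset=+\infty$.

**Definition 2.1 (paths)**

A *path* is a $C^2$ map $P:[0,L]\to D$, with $L>0$, such that $\|P'\|=1$. We write $v=P'$ and $a=P''$, so that $\langle v,a\rangle=0$. The smallest radius of curvature of $P$ is $R(P)=1/\max\|a\|$.

A set $\mathcal P$ of paths is a *collection* if it contains the subpaths of its members and, for all $X\ne Y$ in $D$, a path from $X$ to $Y$. We denote by $\delta(X,Y)$ the supremum of the lengths of the paths of $\mathcal P$ from $X$ to $Y$, and set $\delta(X,X)=0$. Thus $\|X-Y\|\le\delta(X,Y)$.

**Definition 2.2 (global radius of curvature)**

For a path $P$ and $s\ne t$ in $[0,L]$, set
$$N(s,t)=\{z\in F\mid (t-s)\langle z-P(s),v(s)\rangle\le0\},$$
$$\rho_G(s,t)=d\big(P(s),\,N(s,t)\cap N(t,s)\big),\qquad R_G(P)=\inf_{s\ne t}\rho_G(s,t).$$
The infima of $R_G(P)$ and $R(P)$ over $\mathcal P$ are denoted by $R_G(D)$ and $R(D)$.

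In [1] these infima are taken over maximal paths. The values are the same, since restriction to a subpath cannot decrease either radius.

To a path $P$ and a point $z$ we associate the function
$$f(t)=\tfrac12\|P(t)-z\|^2,\qquad f'=\langle P-z,v\rangle,\qquad f''=1-\langle z-P,a\rangle. \tag{2.1}$$
It is *strictly quasiconvex* if $f(t)<\max\{f(s),f(u)\}$ whenever $s<t<u$. This is equivalent to the same property for the distance $\|P-z\|$.

**Definition 2.3 (strictly quasiconvex sets)**

Let $k(z,\eta)$ be the supremum of $\langle z-P(t),a(t)\rangle$ over all $t$ and all $P\in\mathcal P$ with both ends at distance at most $d(z,D)+\eta$ from $z$.

The set $(D,\mathcal P)$ is *strictly quasiconvex* if there are a neighborhood $\mathcal V$ of $D$ and a lower semicontinuous $\varepsilon:\mathcal V\to\,]0,+\infty]$ such that, for all $z\in\mathcal V$:
$$0<\eta<\varepsilon(z)\ \Longrightarrow\ k(z,\eta)<1, \tag{2.2}$$
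$$P\in\mathcal P,\ \ d(z,P)<d(z,D)+\varepsilon(z)\ \Longrightarrow\ f\text{ is strictly quasiconvex}. \tag{2.3}$$

## 3 - THE R_G-SIZE × CURVATURE CONDITION

Call $s\in[0,L]$ *stationary* for $f$ if $(t-s)f'(s)\ge0$ for all $t\in[0,L]$. Minimizers of $f$ and zeros of $f'$ are stationary. In this section, the definition of $R_G(P)$ is used only through the following lemma.

**Lemma 3.1**

If $s$ is stationary for $f$ and $\|P(s)-z\|<R_G(P)$, then
$$(t-s)f'(t)>0\qquad\text{for all }t\ne s. \tag{3.1}$$

**Proof.** Stationarity gives $z\in N(s,t)$. Since $\|P(s)-z\|<\rho_G(s,t)$, we have $z\notin N(t,s)$, which is (3.1). ■

**Proposition 3.2**

Let $P$ be a path.

i) If $d(z,P)<R_G(P)$, then $f$ is strictly quasiconvex.

ii) $R_G(P)\le R(P)$.

**Proof.** i) Apply Lemma 3.1 at a minimizer $s$ of $f$. It shows that $f$ decreases strictly before $s$ and increases strictly after $s$.

ii) Suppose $a(s)\ne0$ and $0<r<R_G(P)$, and take $z=P(s)+r\,a(s)/\|a(s)\|$. Then $f'(s)=0$, so Lemma 3.1 gives
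$$1-r\|a(s)\|=f''(s)=\lim_{t\to s}\frac{f'(t)}{t-s}\ge0 .$$
Hence $r\le1/\|a(s)\|$ for all such $r$ and $s$. ■

**Proposition 3.3 (strong convexity)**

If both ends of $P\in\mathcal P$ are at distance at most $d<R_G(D)$ from $z$, then
$$f''\ge1-d/R(D)>0\quad\text{on }[0,L]. \tag{3.2}$$

**Proof.** By Proposition 3.2 i), $\|P-z\|\le d$ on all of $[0,L]$, so $\langle z-P,a\rangle\le d/R(D)$. By Proposition 3.2 ii), $d<R(D)$. ■

We can now prove the main result.

**Theorem 3.4 (Chavent [1, Theorem 5.12])**

If $R_G(D)>0$, then:

i) $(D,\mathcal P)$ is strictly quasiconvex, with
$$\mathcal V=\{z\in F\mid d(z,D)<R_G(D)\},\qquad \varepsilon(z)=R_G(D)-d(z,D).$$

ii) For $z\in\mathcal V$, any local minimizer on $D$ of the distance to $z$ is its unique global minimizer.

iii) If $z_0,z_1$ have projections $X_0,X_1$ on $D$, and
$$\|z_0-z_1\|+\min_{j=0,1}d(z_j,D)\le d<R_G(D), \tag{3.3}$$
then
$$\|X_0-X_1\|\le\delta(X_0,X_1)\le\Big(1-\frac d{R(D)}\Big)^{-1}\|z_0-z_1\|. \tag{3.4}$$

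iv) If $D$ is closed, every $z\in\mathcal V$ has a projection on $D$. Every minimizing sequence converges to it, both in norm and for $\delta$.

**Proof.** Write $R_G=R_G(D)$ and $R=R(D)$.

i) The set $\mathcal V$ is open and contains $D$, and $\varepsilon$ is positive and continuous on it. Property (2.3) follows from Proposition 3.2 i). If $0<\eta<\varepsilon(z)$, Proposition 3.3 with $d=d(z,D)+\eta$ gives $k(z,\eta)\le d/R<1$, which is (2.2).

ii) Let $X$ be a local minimizer, and suppose that some $Y\ne X$ in $D$ has $\|Y-z\|\le\|X-z\|$. We may assume $\|Y-z\|<R_G$. Indeed, this is automatic if $\|X-z\|<R_G$, and otherwise any point of $D$ at distance less than $R_G$ from $z$ can serve as $Y$. On a path of $\mathcal P$ from $X$ to $Y$, Proposition 3.2 i) gives $f(t)<f(0)$ for $0<t<L$. This contradicts the local minimality of $X$.

iii) Assume $X_0\ne X_1$. Let $P\in\mathcal P$ be any path from $X_0$ to $X_1$, and let $f_0,f_1$ be the functions (2.1) for $z_0,z_1$. As $f_0$ is minimal at $0$ and $f_1$ at $L$,
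$$f_0'(0)\ge0\ge f_1'(L),\qquad |f_0'-f_1'|=|\langle z_1-z_0,v\rangle|\le\|z_0-z_1\|.$$
Hence $f_j'(L)-f_j'(0)\le\|z_0-z_1\|$ for both $j=0$ and $j=1$.

Choose $j$ so that $z_{1-j}$ attains the minimum in (3.3). Then $\|X_j-z_j\|\le\|X_{1-j}-z_j\|\le d$, so (3.2) applies to $f_j$. Integrating it gives
$$(1-d/R)\,L\le f_j'(L)-f_j'(0)\le\|z_0-z_1\|.$$
Taking the supremum over $P$ gives (3.4).

iv) Let $X,Y\in D$ be at distance at most $d<R_G$ from $z$. On any path of $\mathcal P$ from $X$ to $Y$, (3.2) gives
$$(1-d/R)\,L^2/4\le f(0)+f(L)-2f(L/2)\le d^2-d(z,D)^2 .$$
Therefore
$$(1-d/R)\,\delta(X,Y)^2\le4\big(d^2-d(z,D)^2\big). \tag{3.5}$$
Letting $d$ decrease to $d(z,D)$, we see that every minimizing sequence $(X_n)$ is Cauchy. Its limit $\hat X$ lies in $D$, so it is a projection of $z$, and it is unique by ii). Finally, (3.5) with $d=\|X_n-z\|$ gives $\delta(X_n,\hat X)\to0$. ■

**Remark 3.5**

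Suppose that $z_0\ne z_1$ and that (3.3) holds with a maximum, as in [1]. Put $k_j=k(z_j,\,d-d(z_j,D))$. In the proof of iii) we then have $f_j''\ge1-k_j>0$ for both $j$. So $d/R(D)$ may be replaced in (3.4) by $\min(k_0,k_1)$, and a fortiori by the mean $(k_0+k_1)/2$ used in [1, Theorem 3.5].

## 4 - LOWER BOUNDS ON R_G: THE Θ-SIZE × CURVATURE CONDITION

The *deflection* of a path $P$ between $s$ and $t$ is $\theta(s,t)=\arccos\langle v(s),v(t)\rangle$. Its maximum is denoted by $\Theta(P)$.

**Lemma 4.1**

For $s\le t$,
$$\theta(s,t)\le\int_s^t\|a(u)\|\,du\le\frac{t-s}{R(P)}. \tag{4.1}$$
In particular, $\Theta(P)\le\int_0^L\|a\|\le L/R(P)$.

**Proof.** The angle is the geodesic distance on the unit sphere, and $v$ moves on this sphere with speed $\|a\|$. ■

**Theorem 4.2 (Chavent [1, Theorem 6.6])**

Let $P$ be a path of length $L$. Let $0<R<\infty$ and $0\le\Theta\le\pi$ satisfy $R\le R(P)$ and $\Theta(P)\le\Theta$.

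i) If $\Theta\le\pi/2$, then $R_G(P)\ge R$. Consequently $R_G(P)=R(P)$.

ii) If $\Theta\ge\pi/2$ and $\max\{L,R\Theta\}\le\Delta<\infty$, then
$$R_G(P)\ge R\sin\Theta+(\Delta-R\Theta)\cos\Theta. \tag{4.2}$$

When $\Theta(P)\ge\pi/2$, Lemma 4.1 allows the choice $(R,\Theta,\Delta)=(R(P),\Theta(P),L)$, which is the form stated in [1].

**Proof.** Let $s\ne t$, $z\in N(s,t)\cap N(t,s)$ and $w=z-P(s)$. We must bound $\|w\|$ from below. Reversing the path if necessary, we assume $\ell=t-s>0$. Define
$$G(x)=\int_0^x\cos\big(\min\{u/R,\Theta\}\big)\,du .$$
By (4.1), $\theta(t-u,t)\le\min\{u/R,\Theta\}$ for $0\le u\le\ell$. The two conditions on $z$ therefore give $\langle w,v(s)\rangle\le0$ and
$$\langle w,v(t)\rangle\ge\langle P(t)-P(s),v(t)\rangle=\int_0^\ell\cos\theta(t-u,t)\,du\ge G(\ell). \tag{4.3}$$

i) Here $G$ is nondecreasing and $G(\ell)>0$. The angle $\theta=\theta(s,t)$ satisfies $\theta\le\Theta\le\pi/2$ and $R\theta\le\ell$. Hence
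$$R\sin\theta=G(R\theta)\le G(\ell)\le\langle w,\,v(t)-\cos\theta\;v(s)\rangle\le\|w\|\sin\theta .$$
Since $G(\ell)>0$, we have $\sin\theta>0$, and so $\|w\|\ge R$. Letting $R$ tend to $R(P)$ and using Proposition 3.2 ii) gives $R_G(P)=R(P)$.

ii) Here $G(\pi R/2)=R$, the function $G$ is nonincreasing beyond $\pi R/2$, and $G(\Delta)$ is the right side of (4.2).

If $\ell\le\pi R/2$, the restriction of $P$ to $[s,t]$ has deflection at most $\pi/2$ by (4.1). Part i) then gives $\|w\|\ge R\ge G(\Delta)$.

If $\ell>\pi R/2$, then (4.3) gives $\|w\|\ge G(\ell)\ge G(\Delta)$. ■

Taking the infimum over $\mathcal P$ and applying Theorem 3.4, we obtain:

**Corollary 4.3 (Θ-size × curvature condition)**

Let $0<R<\infty$, and suppose that every $P\in\mathcal P$ satisfies $R(P)\ge R$ and $\Theta(P)\le\Theta$. Assume one of the following:

i) $\Theta\le\pi/2$. In this case set $r=R$.

ii) $\pi/2<\Theta<\pi$, and all paths have length at most $\Delta$, where $\Theta\le\Delta/R<\Theta-\tan\Theta$. In this case let $r$ be the right side of (4.2).

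Then $R_G(D)\ge r>0$, and $(D,\mathcal P)$ is strictly quasiconvex.

**Remark 4.4**

This is Theorem 6.7 of [1], where the condition $R\Theta\le\Delta$ is not stated. It costs nothing, since Lemma 4.1 lets us replace $\Theta$ by $\min\{\Theta,\Delta/R\}$. It cannot simply be omitted. For a quarter of the unit circle, $R_G=1$, while $R=1$, $\Delta=\pi/2$, $\Theta=3\pi/4$ would give the value $(1+\pi/4)/\sqrt2>1$ in (4.2).

## 5 - APPLICATION TO NON-LINEAR LEAST SQUARES

We finish by recovering Theorem 7.1 of [1]. Let $C$ be a nonempty bounded closed convex subset of a Banach space $E$. Let $\varphi:C\to F$ be of class $C^2$ and satisfy, with positive constants,
$$\alpha_m\|y\|\le\|\varphi'(x)y\|\le\alpha_M\|y\|,\qquad\|\varphi''(x)(y,y)\|\le\beta\|y\|^2\qquad(x\in C,\ y\in E).$$
Set $D=\varphi(C)$ and
$$R=\alpha_m^2/\beta,\qquad\Delta=\alpha_M\operatorname{diam}C,\qquad\Theta=(\beta/\alpha_m)\operatorname{diam}C .$$
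Note that $R\Theta\le\Delta$.

**Theorem 5.1**

Suppose that $\Theta\le\pi/2$, or that $\pi/2<\Theta<\pi$ and $\Delta/R<\Theta-\tan\Theta$. Let $r$ be as in Corollary 4.3.

Then, for $d(z,D)<r$, the function $J(x)=\|\varphi(x)-z\|^2$ has a unique minimizer $\hat x$ on $C$ and no other local minimizer. Every minimizing sequence converges to $\hat x$. Moreover,
$$\alpha_m\|\hat x_0-\hat x_1\|\le(1-d/R)^{-1}\|z_0-z_1\|$$
whenever $\|z_0-z_1\|+\min_j d(z_j,D)\le d<r$.

**Proof.** Let $\mathcal P$ consist of the curves $p(\tau)=\varphi(x+\tau(y-x))$, $0\le\tau\le1$, for $x\ne y$ in $C$, reparametrized by arc length. They satisfy
$$\alpha_m\|x-y\|\le L\le\Delta,\qquad\|a\|\le\frac{\|p''\|}{\|p'\|^2}\le\frac1R,\qquad\int_0^L\|a\|\le\int_0^1\frac{\|p''\|}{\|p'\|}\le\Theta .$$
By Lemma 4.1 and Corollary 4.3, $R_G(D)\ge r$.

No path has both ends equal to the same point $z$, since Proposition 3.2 i) would give $f<0$ in between. Hence $\varphi$ is injective and
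$$\alpha_m\|x-y\|\le\delta(\varphi(x),\varphi(y)). \tag{5.1}$$
Estimate (3.5) does not require $D$ to be closed. Together with (5.1), it shows that minimizing sequences are Cauchy in $C$, so they converge to a minimizer. The proof of Theorem 3.4 ii), applied along the image of a segment, shows that any local minimizer of $J$ is its unique global minimizer. The stability estimate follows from (3.4), (5.1) and $R(D)\ge R$. ■
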